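# Minimax Outcome Weighting for Subgroup Identification with Unspecified Main Effects

Claude

*Autonomous unpublished manuscript*

SUMMARY. Outcome weighted methods aim to find the patients who benefit from a treatment without modeling covariate main effects. We determine how well this can be done in a randomized trial. The outcome may be of any type. Its law depends, through a given family, on an unspecified main effect and a sparse linear interaction index. We assume that the family is Lipschitz in the index, that the treatment contrast grows linearly with it, and that one covariate is continuously distributed across the subgroup boundary. In high dimensions, the minimax regret is then determined, up to constants, by convex programs for a single patient. Their solutions are optimal outcome weights.

Let $\rho=s\log p/n$ for $s$ active terms among $p$. For analytic single index models with finitely many outcome levels, the regret has order $\rho^{2/3},\rho^{6/7},\rho^{10/11},\ldots,$ or $\rho$. This holds when the main effect ranges over a compact interval avoiding a discrete set and small interaction slopes are allowed. Every one of these orders occurs. Treatment-blind contamination of a fraction $\kappa\le1/2$ of such outcomes adds $(\kappa\rho)^{2/3}$. For logistic-type outcomes we also find the exact benefit of a uniformly accurate working model. Under further design conditions, an adaptive algorithm attains that bound in nearly linear time.

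KEY WORDS: Contaminated outcomes; Individualized treatment rule; Minimax regret; Noncollapsibility; Outcome weighting; Subgroup.

## 1. Introduction

A treatment rule can be simple even when prognosis is complicated. Xu et al. (2015) built a subgroup identification method on this observation. They showed that if $E(Y\mid X,T)=h(X,TX'\beta^\dagger)$ and $h$ satisfies a sign condition, then the best rule is $\operatorname{sign}(X'\beta^\dagger)$, whatever the main effects are. Following Zhao et al. (2012), they used outcomes as weights, intending one method to serve binary, continuous, censored and contaminated responses. Their consistency theorem concerns the minimizer of a surrogate loss, which they note may differ from the best rule. It remains to ask how accurately the best rule itself can be learned, and how the answer depends on the outcome.

Existing theory follows two routes. The first ignores the outcome model. Direct search has cube-root estimation error (Kim and Pollard, 1990; Mukherjee, Banerjee, and Ritov, 2021) and regret $n^{-2/3}$ under a linear margin condition (Kitagawa and Tetenov, 2018). Faster rates are available when conditional distributions are smooth in a covariate (Horowitz, 1992; Feng, Ning, and Zhao, 2022).

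The second route estimates the main effect, whose omission biases most nonlinear regressions (Gail, Wieand, and Piantadosi, 1984). With orthogonal scores, a main-effect error $\epsilon$ contributes order $\epsilon^4$ to the squared error (Chernozhukov et al., 2018; Gao and Hastie, 2021). Such bounds do not tend to zero when the working model stays wrong.

In this article, we give the minimax regret for every outcome family satisfying two regularity conditions, assuming a continuous covariate crosses the boundary. We then evaluate the formula for analytic single index models with finitely many levels, subject to the restrictions in the Summary. Their rates are governed by an order that is an odd integer or infinite. It plays the role of a smoothness exponent, although neither the main effect nor the covariate density is smooth. To our knowledge the formula, this classification and the intermediate rates are new.

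A screening trial illustrates the phenomenon. Suppose $Y\in\{0,1,2\}$ counts attendances in two rounds, each with probability $g\{l(X)+TU\}$. Here $g$ is the logistic function, $l$ is an arbitrary bounded main effect and $U$ is the interaction index. Under equal randomization, the weight
$$W_v=TY-v\,1\{Y=1\}$$
has conditional mean $g(l+U)-g(l-U)-v\{g'(l+U)+g'(l-U)\}$. At $v=U$ this is the error of the trapezoidal rule, which is $O(|U|^3)$ for every $l$. As a result, the second round lowers the minimax regret from $\rho^{2/3}$ to $\rho^{6/7}$.

Several tools come from earlier work. We use tests between convex hulls (Le Cam, 1973; Birgé, 1983) in the variational form of Goldenshluger, Juditsky, and Nemirovski (2015), and combine them as in Baraud, Birgé, and Sart (2017). Expressing a rate through a modulus follows Donoho and Liu (1991). Weights that remove individual effects exactly or approximately are studied by Bonhomme (2012) and Dhaene and Weidner (2023). Higher-order orthogonality is studied by Bonhomme, Jochmans, and Weidner (2024) and Escanciano and Terschuur (2026). What matters in our problem is how fast the bias of a weight can vanish at the subgroup boundary.

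Section 2 gives the general theorem. Section 3 evaluates it, and Section 4 treats computation. Section 5 discusses the scope of the results. Proofs are in the Appendices.

## 2. Subgroup Identification for General Outcomes

### 2.1. The Model

We observe $n$ independent copies of $(X,T,Y)$. The treatment $T\in\{-1,1\}$ is independent of $X$, with known probabilities $\pi_t>0$. The baseline record $X$ includes a scalar $X_0$, a vector $Z\in[-1,1]^p$ whose first entry is 1, and a stratum label $S$ with finitely many values. The vector $Z$ may contain dummy variables and their products. Given $(X,T)$, the outcome has density
$$q\{y;\,l(X),\,TU\},\qquad U=Z'\beta+X_0Z'\gamma. \tag{1}$$

The family $q(y;a,u)$, $a\in\mathcal A$, $|u|\le L$, is given, jointly measurable, and dominated by a $\sigma$-finite measure. The set $\mathcal A$ may be infinite dimensional. The main effect $l$ is any measurable function with $l(X)\in\mathcal A_S$, for given nonempty sets $\mathcal A_j\subseteq\mathcal A$. The strata encode whatever a working model says about prognosis. With one stratum there is no working model.

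Let $r(Y)$ be the reward and $h(a,u)=\int r(y)q(y;a,u)$. Write
$$\Delta(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ},$$
which is within a factor of two of the squared Hellinger distance. For a constant $M$ and all $a,u,v$, we assume:

**(C1)** $\Delta\{q(\cdot;a,u),q(\cdot;a,v)\}\le M(u-v)^2$ and $\int r^2(y)q(y;a,u)\le M$.

**(C2)** $h(a,u)-h(a,-u)\ge u/M$ for $0\le u\le L$.

Condition (C2) is a quantitative form of the sign condition of Xu et al. (2015). Under it, $\operatorname{sign}(U)$ is the optimal rule.

EXAMPLE 1. Normal, Poisson, logistic and probit regressions with linear predictor $a+u$ satisfy both conditions when $a$ is bounded. An unknown link or error law can be made part of $a$, provided the conditions hold uniformly. It may then vary between patients.

EXAMPLE 2. In the Aalen–Cox model on $[0,1]$, let $Y$ be the observed time and event indicator, and let $r(Y)$ be the observed time. Here $a$ consists of the baseline hazard and the censoring law. The conditions hold if baseline hazards lie between two positive constants and the censoring laws form a dominated family with uniformly positive mass at 1.

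EXAMPLE 3. With probability at most $1/2$, replace the outcome by a draw from another dominated law whose reward has second moment at most $M$. Both the probability and the law may depend on $X$, but not on $T$. The conditions persist, with $2M$ in place of $M$, after both are added to $a$.

Fix $0<\lambda_0\le\lambda_1$, $L\ge2\lambda_1$ and $M\ge\max(3,\lambda_1)$. Let $\mathcal P$ contain all laws satisfying (1) for which:

- $\beta$ and $\gamma$ each have at most $s$ nonzero entries, all in $[-M,M]$;
- $Z'\gamma\in[\lambda_0,\lambda_1]$ and $|U|\le L$ almost surely;
- given $Z$, the variable $U/Z'\gamma$ has a density that is at most $M$ everywhere and at least $1/M$ on $[-1,1]$.

No eigenvalue or symmetry condition is placed on $Z$. Throughout,
$$2\le s\le p^{1/2},\qquad n\le p^M,\qquad \rho=s\log p/n\le1 .$$
The regret of a rule $\mathcal D$ and the minimax regret are
$$\operatorname{Reg}(\mathcal D)=E\big[h\{l(X),|U|\}-h\{l(X),\mathcal D(X)U\}\big],\qquad \mathfrak R=\inf_{\hat{\mathcal D}}\sup_{\mathcal P}E\operatorname{Reg}(\hat{\mathcal D}).$$
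The infimum covers all estimated rules, linear or not.

### 2.2. Optimal Weights and the Minimax Regret

Let $P_{a,u}$ be the law of $(T,Y)$ with density $\pi_tq(y;a,tu)$, and let $E_{a,u}$ be its expectation. For a finitely supported distribution $G$, put $P_{G,u}=\int P_{a,u}\,dG(a)$. Define
$$H_j(u,v)=\inf_{G,G'\text{ on }\mathcal A_j}\Delta(P_{G,u},P_{G',v}),\qquad H=\min_jH_j .$$
This measures how well one patient can distinguish two index values when the main effect is unknown.

LEMMA 1. *The convex program*
$$\min_{|W|\le1}\Big[\sup_{a\in\mathcal A_j}E_{a,u}\{W(T,Y)-1\}^2+\sup_{a\in\mathcal A_j}E_{a,v}\{W(T,Y)+1\}^2\Big] \tag{2}$$
*has value $2-H_j(u,v)$. Affine transformations of its solutions give weights $\psi_{j,u,v}=-\psi_{j,v,u}$, bounded by 2, such that*
$$E_{a,u}\exp(-\psi_{j,u,v})\le\exp\{-H_j(u,v)/8\}\quad\text{for all }a\in\mathcal A_j. \tag{3}$$

Let $\mathcal N$ be the set of pairs $b=(\beta,\gamma)$ of $s$-sparse vectors with entries in $n^{-3}\mathbb Z\cap[-M,M]$. Define $V_b(X)$ as the index in (1), with $Z'\gamma$ clipped to $[\lambda_0,\lambda_1]$ and the result clipped to $[-L,L]$. Let $\tilde V_b$ be $V_b$ rounded toward zero to a multiple of $1/n$. The outcome weighted rule is $\operatorname{sign}(V_{\hat b})$, where
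$$\hat b\in\arg\max_{b\in\mathcal N}\min_{b'\in\mathcal N}\Psi(b,b'),\qquad \Psi(b,b')=\sum_{i=1}^n\psi_{S_i,\tilde V_b(X_i),\tilde V_{b'}(X_i)}(T_i,Y_i). \tag{4}$$

Finally, define the information for separating two boundaries at distance $2\delta$:
$$I(\delta)=\inf_{\lambda,\lambda'\in[\lambda_0,\lambda_1]}\int_{-1}^1H\{\lambda(x+\delta),\lambda'(x-\delta)\}\,dx. \tag{5}$$

THEOREM 1. *For every family satisfying (C1) and (C2), and every choice of strata,*
$$\mathfrak R\asymp\sup_{0<\delta\le1/2}\frac{\rho\,\delta^2}{\rho+I(\delta)}. \tag{6}$$
*The rule (4) attains this order. The constants depend only on $M,L,\lambda_0,\lambda_1$ and $\pi_{\pm1}$.*

Thus the outcome type and the knowledge of prognosis affect the rate only through $I$. The sample size, dimension and sparsity affect it only through $\rho$. We always have $\delta^3\lesssim I(\delta)\lesssim\delta^2$, so $\rho\lesssim\mathfrak R\lesssim\rho^{2/3}$.

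## 3. Rates for Outcomes with Finitely Many Levels

### 3.1. Single Index Models and Contaminated Outcomes

Let $Y$ take finitely many values, with probabilities $q_y(\eta)$ that are positive and real analytic on an open interval $\Omega$. Suppose $\sum_yr(y)q_y(\eta)$ has positive derivative. Consider one stratum and the model
$$P(Y=y\mid X,T)=\{1-\alpha(X)\}\,q_y\{l(X)+TU\}+\alpha(X)\nu_y(X). \tag{7}$$
Here $l$ takes values in a nondegenerate compact interval $\mathcal J$ with $\mathcal J+[-L,L]\subset\Omega$. The contamination probability $\alpha(X)\in[0,\kappa]$ and the probability vector $\nu(X)$ are arbitrary. For $\kappa\le1/2$, conditions (C1) and (C2) hold with $M$ large enough.

Let $\mathcal V$ be the span of the functions $q_y$, that is, the functions of $\eta$ with an unbiased estimator. For $A\in\mathcal V/\mathbb R$ and $B\in\mathcal V$, put
$$\mathcal L_u(A,B)(a)=A(a+u)-A(a-u)+B(a+u)+B(a-u).$$
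Consider analytic curves $u\mapsto(A_u,B_u)$ that are nonzero at $u=0$. The *order* $k$ of the family is the supremum of the integers $j$ such that some such curve has $\mathcal L_u(A_u,B_u)(a)=O(u^j)$ for every $a\in\Omega$.

THEOREM 2. *The order $k$ is a positive odd integer or is infinite. There is a discrete set $\mathcal E\subset\Omega$, depending only on the family, with the following property. If $\mathcal J\cap\mathcal E=\emptyset$ and $\lambda_0$ is small enough, then uniformly in $0\le\kappa\le1/2$,*
$$\mathfrak R\asymp\rho^{2k/(2k+1)}+(\kappa\rho)^{2/3}.$$
*The first term is read as $\rho$ when $k=\infty$. The upper bound holds for every $\lambda_0$.*

Expanding $\mathcal L_u$ at zero shows that $k\ge3$ exactly when some nonconstant $A\in\mathcal V$ has $A'\in\mathcal V$. In the screening example, discordant responses estimate this derivative. A binary outcome with the identity link has $k=\infty$, by taking $A_u(\eta)=\eta$ and $B_u=-u$. The next theorem shows that every odd order occurs.

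### 3.2. Logistic-Type Outcomes and Working Models

Call a family of the above kind *logistic of type $(m,\mu)$* if $Y$ has $m+1$ levels and
$$q_y(\eta)=N_y(e^\eta)/Q(e^\eta),\qquad Q(z)=\prod_i(z+b_i)^{\mu_i}.$$
The $N_y$ must form a basis of the polynomials of degree at most $m$. The $b_i$ are distinct and positive, $\sum_i\mu_i=m$, and $\mu=\max_i\mu_i$.

Let there be no contamination, and let each $\mathcal A_j$ be a subinterval of $[-L,L]$ of length $\epsilon$. A working model with uniform error of order $\epsilon$ yields such strata after rounding. Taking $\epsilon=2L$ leaves the main effect arbitrary within its bounds.

THEOREM 3. *A logistic family of type $(m,\mu)$ has order $k=2\mu-1$, and $\mathcal E$ can be taken empty. For every $\lambda_0$, uniformly in $0<\epsilon\le2L$,*
$$\mathfrak R\asymp\rho+\big(\epsilon^{2m}\rho^{k}\big)^{2/(2k+1)}. \tag{8}$$

**Table 1.** *Special cases of Theorem 3.*

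| Outcome | Type | Minimax regret |
|---|---|---|
| One logistic response | $(1,1)$ | $\rho+(\epsilon^2\rho)^{2/3}$ |
| Proportional odds, $m+1$ levels, known thresholds | $(m,1)$ | $\rho+(\epsilon^{2m}\rho)^{2/3}$ |
| Binomial count of $m$ logistic responses | $(m,m)$ | $\rho+(\epsilon^{2m}\rho^{2m-1})^{2/(4m-1)}$ |
| First event within $m$ periods, constant logistic hazard | $(m,m)$ | $\rho+(\epsilon^{2m}\rho^{2m-1})^{2/(4m-1)}$ |

The number of levels determines how accurate a working model must be: the parametric order holds exactly when $\epsilon\lesssim\rho^{1/(4m)}$. The multiplicity $\mu$ determines what is possible without a working model. Even for one binary response, (8) is of smaller order than both $\rho+\epsilon^4$ and $\rho^{2/3}$ when $\rho^{1/4}\ll\epsilon\ll1$. The orthogonal estimators cited in Section 1 apply more widely, however, since they allow mean square nuisance errors and observational data.

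## 4. Regularized Estimation

The search (4) is expensive. In the setting of Theorem 3 it can be replaced by thresholded gradient steps, under the following additional condition.

**(C3)** $U=\lambda(X_0+Z'\theta)$, with constant $\lambda\in[\lambda_0,\lambda_1]$ and $\|\theta\|_2\le1$. For some $M_1\ge1$ and all unit vectors $e$, we have $E(Z'e)^2\ge1/M_1$ and $E(Z'e)^4\le M_1$. The density lower bound in $\mathcal P$ holds on $[-4M_1-1,4M_1+1]$.

Choose a working value $a_j\in\mathcal A_j$. Appendix B constructs explicit weights $W_{j,v}$ for $|v|\le v_0$. They depend on $a_j$ but not on $\epsilon$. Fix a bandwidth $\omega\le\omega_0=\min(1,v_0/\lambda_1)$. For $b=(b_0,\vartheta)$ in $\mathcal B=[\omega\lambda_0,\omega\lambda_1]\times\{\|\vartheta\|_2\le1\}$, put
$$x=(X_0+Z'\vartheta)/\omega,\qquad \xi=(x,Z')',\qquad \Gamma(b)=\omega^{-1}1\{|x|\le1\}\,W_{S,b_0x}(T,Y)\,\xi .$$

Form disjoint batches of sizes $\lfloor n/(2i^2)\rfloor$ for $i\le i_0=\lceil C_1\log n\rceil$. Starting anywhere in $\mathcal B$, perform the update
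$$b\leftarrow\Pi_{\mathcal B}\,\mathcal S_{\tau_i}\{b+\eta_0\bar\Gamma_i(b)\},\qquad \tau_i=C_1i^2\{\log p/(n\omega)\}^{1/2}, \tag{9}$$
for $i=i_0,\ldots,1$. Here $\bar\Gamma_i$ is the batch average, $\mathcal S_\tau$ is coordinatewise soft thresholding and $\Pi_{\mathcal B}$ is Euclidean projection. Call the final value of $\vartheta$ the estimate $\hat\theta_\omega$.

Run (9) on the grid $\{\omega_02^{-j}:j\ge0\}\cap[\rho,1]$. Let $\hat\theta$ be the estimate at the largest $\omega$ such that $\|\hat\theta_\omega-\hat\theta_{\omega'}\|_2\le4C_2(\rho/\omega')^{1/2}$ for all smaller grid values $\omega'$. This is the selection rule of Lepski (1990). Feng et al. (2022) also combine it with localization and proximal steps. If the grid or a batch is empty, set $\hat\theta=0$.

THEOREM 4. *Assume the setting of Theorem 3 and (C3). There are tuning constants $\eta_0,C_1,C_2$, independent of $n,p,s$ and $\epsilon$, such that*
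$$E\|\hat\theta-\theta\|_2^2+E\operatorname{Reg}\{\operatorname{sign}(X_0+Z'\hat\theta)\}\lesssim\rho+(\epsilon^{2m}\rho^k)^{2/(2k+1)}.$$
*The algorithm uses $O(np\log n)$ operations and does not use $\epsilon$.*

In particular, as $\rho\to0$ the true interaction direction is estimated consistently even if the working values are entirely wrong.

## 5. Conclusion and Discussion

Under (C1), (C2) and our covariate assumptions, one outcome weighted construction is rate optimal for all outcome types, as Xu et al. (2015) hoped a single method could be. The weights are adapted to the outcome family, and the attainable accuracy varies greatly between families. Our estimators use only $(X_0,Z,S)$ from the baseline record. The upper bounds therefore allow the main effect to depend on unrecorded variables, such as a random intercept shared by repeated responses.

The theory requires one continuous effect modifier and a known bound on sparsity. The lower bounds use rough main effects and a categorical design outside (C3), so we do not claim that Theorem 4 is optimal on that smaller class. When $\mathcal J$ meets $\mathcal E$, Theorem 1 still gives the rate, but we have not classified its possible values. Confidence statements and numerical performance remain to be studied.

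## Appendix A. Proofs for Section 2

Constants $c,C$ may change between occurrences. The divergence $\Delta$ is jointly convex, is Lipschitz in $L^1$, and is at most the $L^1$ distance. By the Cauchy–Schwarz inequality,
$$\Big(\int\phi\,dP-\int\phi\,dQ\Big)^2\le\Delta(P,Q)\int\phi^2(dP+dQ). \tag{A.1}$$
With (C1), this gives $\|P_{a,u}-P_{a,v}\|_1\le C|u-v|$, so $H$ is continuous. It also gives $|h(a,u)-h(a,-u)|\le C|u|$. Hence, by (C2),
$$\operatorname{Reg}(\mathcal D)\asymp E\big[|U|\,1\{\mathcal D(X)\ne\operatorname{sign}U\}\big]. \tag{A.2}$$

Taking $G=G'$ gives the first bound below. Taking $\phi=Tr(Y)/\pi_T$ in (A.1) gives the second:
$$H(u,v)\le M(u-v)^2,\qquad H(u,v)\ge c(u-v)^2\ \text{ if }uv\le0. \tag{A.3}$$
The triangle inequality for Hellinger distance gives
$$\Delta(P_{G,u},P_{G',v})\le C\{\Delta(P_{G,u'},P_{G',v'})+(u-u')^2+(v-v')^2\}. \tag{A.4}$$
Taking infima, the same inequality holds for $H$.

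By (A.3), the range $|x|\le\delta$ contributes at least $c\delta^3$ to each integral in (5). Taking $\lambda=\lambda'$ gives $I(\delta)\le C\delta^2$. Now shift the two intervals $1-\delta\le|x|\le1+\delta$ inward by $2\delta$ and apply (A.4). The added error is $O(\delta^3)$. Thus, for the integrand in (5), uniformly in $\lambda,\lambda'$ and $\delta\le1/2$,
$$\int_{|x|\le1-\delta}H\ \asymp\ \int_{|x|\le1}H\ \asymp\ \int_{|x|\le1+\delta}H. \tag{A.5}$$

**Proof of Lemma 1.** Pointwise maximization gives
$$\Delta(P,Q)=\max_{|W|\le1}\Big\{\int(2W-W^2)\,dP-\int(2W+W^2)\,dQ\Big\}.$$
The expression in braces is affine in $(P,Q)$. It is concave and weak-star upper semicontinuous in $W$, and the unit ball of $L^\infty$ is weak-star compact. Under these conditions the minimax theorem of Fan (1953) allows the maximum and the infimum over mixtures to be interchanged. So the maximum over $W$ of $c_+-c_-$ is attained and equals $H_j(u,v)$, where
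$$c_+=\inf_aE_{a,u}(2W-W^2),\qquad c_-=\sup_aE_{a,v}(2W+W^2).$$
This proves the claim about (2).

For $u>v$, take a maximizer and put $\psi_{j,u,v}=W/2-(c_++c_-)/8$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E_{a,u}e^{-W/2}\le e^{-c_+/4}$ and $E_{a,v}e^{W/2}\le e^{c_-/4}$. These give (3) both for $\psi_{j,u,v}$ and for $\psi_{j,v,u}=-\psi_{j,u,v}$. Put $\psi_{j,u,u}=0$. The bound $|\psi|\le2$ follows from $|c_\pm|\le3$. ∎

**Proof of Theorem 1.** Let $r^*$ denote the right side of (6).

*Upper bound.* We have $\log|\mathcal N|\le Cn\rho$. Since $|X_0|\le Cs$ and $s\le n$, some $b^*\in\mathcal N$ satisfies $|\tilde V_{b^*}-U|\le C/n$ almost surely. Put $\bar H_b=EH(U,V_b)$. By (3), the $L^1$ bound above, (A.4) and $H\le2$,
$$Ee^{-\Psi(b^*,b)}\le(1-c\bar H_b+C/n)^n\le e^Ce^{-cn\bar H_b}.$$

Let $\zeta=\log\sum_b\exp\{cn\bar H_b-\Psi(b^*,b)\}$. Jensen's inequality gives $E\zeta\le Cn\rho$. For every $b$ we have $\Psi(b^*,b)\ge cn\bar H_b-\zeta$. By (4) and antisymmetry,
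$$-\zeta\le\min_b\Psi(b^*,b)\le\Psi(\hat b,b^*)\le\zeta-cn\bar H_{\hat b}.$$
Therefore $E\bar H_{\hat b}\le C\rho$.

Next fix $b$ and condition on $Z$. As functions of $X_0$, both $U$ and $V_b$ have one zero. Let $2\delta$ be the distance between the zeros, and put $\bar\delta=\min(\delta,1/2)$. By (A.2) and the density upper bound, the conditional regret is at most $C\bar\delta^2$. We claim that, for $\delta>0$,
$$E\{H(U,V_b)\mid Z\}\ge cI(\bar\delta).$$
If $\delta\le1/2$, let $x$ be $X_0$ minus the midpoint of the zeros. On $|x|\le1-\delta$ the density is at least $1/M$ and $|V_b|<L$. The claim then follows from (A.5) and the symmetry of $H$. If $\delta>1/2$, the signs disagree on a unit interval adjacent to the zero of $U$. By (A.3) the left side is at least a constant, while $I\le4$.

By the definition of $r^*$, we have $\bar\delta^2\le r^*\{1+I(\bar\delta)/\rho\}$. Averaging over $Z$ gives
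$$\operatorname{Reg}(\operatorname{sign}V_b)\le Cr^*(1+\bar H_b/\rho).$$
Substituting $\hat b$ proves the upper bound.

*Lower bound.* Fix $\delta$, and choose $\lambda,\lambda'$ whose integral in (5) is at most $2I(\delta)$. Write $u_+(x)=\lambda(x+\delta)$ and $u_-(x)=\lambda'(x-\delta)$.

We use a standard sparse shattering design; compare Abramovich and Grinshtein (2019). Let $d_0=\lfloor\log_2\{(p-1)/(s-1)\}\rfloor$ and $d=(s-1)d_0$, so that $d\ge cn\rho$. Arrange points $z_1,\ldots,z_d$ in $s-1$ blocks of size $d_0$. For each block and each sign pattern on it, introduce a coordinate equal to that pattern on the block and zero elsewhere. Together with the intercept this uses at most $p$ coordinates. Let $z_0=(1,0,\ldots,0)'$.

For each $\sigma\in\{-1,1\}^d$, some zero-one vector $e_\sigma$ with $s-1$ ones has $z_i'e_\sigma=\sigma_i$ and $z_0'e_\sigma=0$. Set
$$U=\tfrac12(u_++u_-)(X_0)+\tfrac12Z'e_\sigma\,(u_+-u_-)(X_0).$$
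Let $X_0$ be uniform on $[-1-\delta,1+\delta]$ and independent of $Z$. Give each $z_i$, $i\ge1$, probability $w/d$, where $w=c_1\rho/\{\rho+I(\delta)\}$. Give the remaining mass to $z_0$. These choices meet the requirements of $\mathcal P$.

We randomize the main effect on fine cells, as in Robins and Ritov (1997). Divide the range of $X_0$ into $n^*$ equal cells, with $n^*\ge\max(8n^2,\delta^{-3/2})$. At each midpoint $x$, choose a stratum $j$ and distributions $G_\pm$ on $\mathcal A_j$ that attain $H\{u_+(x),u_-(x)\}$ within $(n^*)^{-2}$. Set $S=j$ on that cell. Independently for each cell and each $i\ge1$, draw the value of $l$ from $G_{\sigma_i}$. At $z_0$ use a fixed admissible value.

Let $\bar P_\sigma$ be the law of one observation, averaged over $l$. If $\sigma$ and $\sigma'$ differ in one entry, (A.4) and (A.5) give
$$\Delta(\bar P_\sigma,\bar P_{\sigma'})\le C(w/d)I(\delta)\le Cc_1/n.$$
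For small $c_1$, their $n$-fold products are within $1/4$ in total variation. The law of the whole sample, averaged over $l$, agrees with $\bar P_\sigma^{\,n}$ unless two patients share a cell. That event has probability at most $1/8$. So the averaged sample laws for $\sigma$ and $\sigma'$ are within $1/2$.

It follows, as in Assouad's lemma, that for uniform $\sigma$ any estimated rule differs from $\sigma_i$ at any fixed point $(x,z_i)$ with probability at least $1/4$. For $|x|\le\delta/2$ the optimal treatment there is $\sigma_i$, and $|U|\ge\lambda_0\delta/2$. By (A.2), the average regret is at least $cw\delta^2$. Taking the supremum over $\delta$ completes the proof. ∎

## Appendix B. Proofs for Section 3

For a weight $W(T,Y)$, write $F_W(a,u)=E_{a,u}W$ and
$$\operatorname{Lip}(W)=\sup\{|\partial_uF_W(a,u)|:a\in\mathcal A_1,\ |u|\le L\}.$$

LEMMA 2. *Let $Y$ have finitely many levels, with probabilities differentiable in $u$, and assume (C1) and (C2). For finite $k\ge1$ and $0\le K,\kappa\le C$, put*
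$$\sigma(u)=K|u|^k+\kappa|u|,\qquad r_n=\rho+(K\rho^k)^{2/(2k+1)}+(\kappa\rho)^{2/3}.$$

*(a) Suppose that for every $j$ and $|v|\le v_0$ there is a weight $W=W_{j,v}$, bounded by $C$, such that*
$$|F_W(a,v)|\le C\sigma(v),\qquad \partial_uF_W(a,u)\ge c\qquad(a\in\mathcal A_j,\ |u|\le v_0).$$
*Then $\mathfrak R\lesssim r_n$.*

*(b) Suppose there is a fixed finite set $\mathcal U$ such that, for every $W$ and $|u|\le2\lambda_0$,*
$$\sup_{a\in\mathcal A_1}|F_W(a,u)|\ge c\,\sigma\{\operatorname{dist}(u,\mathcal U)\}\operatorname{Lip}(W).$$
*Then $\mathfrak R\gtrsim r_n$.*

*Proof.* Put $\omega=\min\{1,(\delta/K)^{1/k},\delta/\kappa\}$. We have $\rho\delta^2/(\rho+\delta^2\omega)\asymp\min(\delta^2,\rho/\omega)$, whose supremum over $\delta\le1/2$ has order $r_n$. By Theorem 1, it suffices to compare $I(\delta)$ with $\delta^2\omega$.

(a) Fix a small $c_1$. If $\delta>c_1\omega$, use $I(\delta)\ge c\delta^3$. Otherwise, given $\lambda$ and $\lambda'$, consider the $x$ with $|x|\le c_1\omega$ and $(\lambda-\lambda')x\ge0$. For $u=\lambda(x+\delta)$ and $v=\lambda'(x-\delta)$,
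$$u-v\ge2\lambda_0\delta,\qquad |u|,|v|\le2\lambda_1c_1\omega,\qquad \sigma(v)\le4\lambda_1c_1\delta .$$
For small $c_1$, the means of $W_{j,v}$ under $P_{G,u}$ and $P_{G',v}$ therefore differ by at least $c\delta$, for all $G,G'$ on $\mathcal A_j$. By (A.1), $H(u,v)\ge c\delta^2$. Hence $I(\delta)\ge c\delta^2\omega$.

(b) Suppose $H(u,v)>0$. Then the closed convex hulls of $\{P_{a,u}:a\in\mathcal A_1\}$ and $\{P_{a,v}:a\in\mathcal A_1\}$ are disjoint compact sets. Some $W$ therefore has $F_W(a,u)\ge1$ and $F_W(a,v)\le-1$ for all $a\in\mathcal A_1$. It follows that
$$0<\sup_a|F_W(a,u)|\le|u-v|\operatorname{Lip}(W),$$
and so $\sigma\{\operatorname{dist}(u,\mathcal U)\}\le C|u-v|$. With $\lambda=\lambda'=\lambda_0$, the integrand in (5) thus vanishes outside a set of length $C\omega$. By (A.3), $I(\delta)\le C\delta^2\omega$. ∎

**Proof of Theorem 2.** Fix a Euclidean norm on $(\mathcal V/\mathbb R)\times\mathcal V$. The Gram matrix of $\mathcal L_u$, regarded as a map into $L^2(\mathcal J)$, is symmetric and analytic near $u=0$. By Rellich's theorem (Kato, 1976, Section II.6), such a matrix has an analytic orthonormal basis of eigenvectors $e_i(u)$. Each eigenvalue $\|\mathcal L_ue_i(u)\|^2$ either vanishes identically or has order $u^{2k_i}$ for an integer $k_i$. Set $k_i=\infty$ in the first case.

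The Taylor coefficients in $u$ of $\mathcal L_ue_i(u)$ are analytic in $a$. If they vanish on $\mathcal J$, they vanish on $\Omega$. Consequently $k=\max_ik_i$, and this order is attained by an analytic curve. When $k$ is finite, for some $u_0>0$,
$$\sup_{\mathcal J}|\mathcal L_u(A,B)|\ge c|u|^k\|(A,B)\|,\qquad |u|\le u_0. \tag{B.1}$$

Constant curves $(A,0)$ show that $k\ge1$. Fix a curve attaining $k$, independently of $\mathcal J$. Setting $u=0$ gives $B_0=0$, so $A_0$ is nonconstant. The curve
$$\big((A_u+A_{-u})/2,\ (B_u-B_{-u})/2\big)$$
has the same value at zero. Its image under $\mathcal L_u$ is the odd part, in $u$, of the original image. If $k$ were finite and even, this image would be $O(u^{k+1})$, a contradiction. Hence $k$ is odd or infinite. Let $\mathcal E$ be the zero set of $A_0'$, which is discrete.

Every weight can be written as $W(t,y)=\{t\varphi(y)+\chi(y)\}/\pi_t$. Put $A=\sum_y\varphi(y)q_y$ and $B=\sum_y\chi(y)q_y$. Under (7),
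$$F_W\{(a,\alpha,\nu),u\}=(1-\alpha)\mathcal L_u(A,B)(a)+2\alpha\sum_y\chi(y)\nu_y. \tag{B.2}$$
We apply Lemma 2 with $K=1$. If the order is infinite we instead take $K=0$ and omit the terms $|u|^k$ below.

For part (a), change the sign of the curve if necessary, so that $A_0'>0$ on $\mathcal J$. Obtain $W_v$ from $(A_v,B_v)$ through fixed linear right inverses of $\varphi\mapsto A$ and $\chi\mapsto B$. Since $B_0=0$, we have $\chi_v=O(v)$. At $u=v$, (B.2) is therefore $O(|v|^k+\kappa|v|)$. Its derivative in $u$ is $(1-\alpha)\{2A_0'(a)+O(|u|+|v|)\}$, which is bounded below for small $u$ and $v$.

For part (b), let $F^*$ be the supremum of the absolute value of (B.2) over $(a,\alpha,\nu)$. Taking $\alpha=0$ gives $\sup_{\mathcal J}|\mathcal L_u(A,B)|\le F^*$. Taking $\alpha=\kappa$ and $\nu_y=q_y(a)$ then gives $\kappa\|B\|\le CF^*$. Since $\sup_{\mathcal J}|A'|$ is a norm on $\mathcal V/\mathbb R$, for small $u$,
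$$c|u|\,\|A\|\le\sup_{a\in\mathcal J}|A(a+u)-A(a-u)|\le F^*+C\|B\|.$$
Together with (B.1), these bounds give $F^*\ge c\,\sigma(u)\|(A,B)\|\ge c\,\sigma(u)\operatorname{Lip}(W)$. Part (b) applies with $\mathcal U=\{0\}$ once $\lambda_0$ is small. ∎

**Proof of Theorem 3.** Put $k=2\mu-1$ and $z=e^a$. The mean functions of weights are exactly the functions
$$F_W(a,u)=c_0+R_+(ze^u)+R_-(ze^{-u}),\qquad R_\pm(\zeta)=\sum_i\sum_{d=1}^{\mu_i}\frac{c^\pm_{id}}{(\zeta+b_i)^d}.$$
The weight can be chosen linearly in these coefficients. For fixed $u$,
$$F_W(a,u)=\frac{N(z)}{Q(ze^u)Q(ze^{-u})},\qquad \deg N\le2m. \tag{B.3}$$

Let $\mathcal U=\{\frac12\log(b_i/b_{i'})\}_{i,i'}$. For $u\notin\mathcal U$, the two factors in the denominator have no common root. Partial fractions then give a bijection between $N$ and $(c_0,R_+,R_-)$. The constant $c_0$ is the coefficient of $z^{2m}$ in $N$. With $Q_i(\zeta)=Q(\zeta)/(\zeta+b_i)^{\mu_i}$,
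$$c^\pm_{id}=\frac1{(\mu_i-d)!}\,\partial_\zeta^{\,\mu_i-d}\left.\frac{N(\zeta e^{\mp u})}{Q_i(\zeta)\,Q(\zeta e^{\mp2u})}\right|_{\zeta=-b_i}. \tag{B.4}$$

*Lower bound.* For $|u|\le L$, each factor $|b_{i'}e^{\pm2u}-b_i|$ is at least $c\operatorname{dist}(u,\mathcal U)$. For fixed $i$ and sign, at most one such factor is below a fixed small constant. That factor occurs in the denominator of (B.4) with power at most $\mu_{i'}+\mu_i-d\le k$. Writing $\|N\|$ for the largest absolute coefficient, we obtain
$$|c_0|+\max|c^\pm_{id}|\le C\|N\|\operatorname{dist}(u,\mathcal U)^{-k}. \tag{B.5}$$
The same bound holds for $\operatorname{Lip}(W)$.

Lagrange interpolation at $2m+1$ equally spaced points of $e^{\mathcal A_1}$ gives $\sup_{\mathcal A_1}|F_W(\cdot,u)|\ge c\epsilon^{2m}\|N\|$. So Lemma 2(b) applies with $K=\epsilon^{2m}$ and $\kappa=0$. Its hypothesis is trivial for $u\in\mathcal U$.

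*Upper bound.* Fix $a_j\in\mathcal A_j$. For small $v\ne0$, define $W_{j,v}$ through (B.3) and (B.4), with $u=v$ and
$$N(z)=(-1)^\mu v^k(z-e^{a_j})^{2m}.$$
Then
$$|F_{W_{j,v}}(a,v)|\le C|v|^k|a-a_j|^{2m}. \tag{B.6}$$

As $v\to0$, the only vanishing denominator factor in (B.4) is $b_i(e^{\pm2v}-1)$, with power at most $2\mu_i-d$. Hence the coefficients extend analytically to $v=0$. They vanish there unless $\mu_i=\mu$ and $d=1$. In that case the leading term puts all $\mu-1$ derivatives on the vanishing factor, and
$$c^\pm_{i1}\to\mp g_i,\qquad g_i=\binom{2\mu-2}{\mu-1}\frac{(b_i+e^{a_j})^{2m}}{Q_i(-b_i)^2(2b_i)^k}>0 .$$

Put $A_0(\eta)=-\sum_{i:\mu_i=\mu}g_i/(e^\eta+b_i)$, which has positive derivative everywhere. For $v_0$ small enough, uniformly in $|a|,|a_j|,|u|\le L$ and $|v|\le v_0$, the weights are bounded and
$$\partial_uF_{W_{j,v}}(a,u)=A_0'(a+u)+A_0'(a-u)+O(v)\in[c,C]. \tag{B.7}$$
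Lemma 2(a) now gives the upper bound in (8).

Finally, these weights define an analytic curve of order $k$, and (B.5) rules out a higher order. Since $A_0'$ has no zeros, $\mathcal E$ can be taken empty. ∎

## Appendix C. Proof of Theorem 4

Both losses are bounded, so we may assume that $\rho$ is small. Then $n$ is large, and batch $i$ has at least $n/(4i^2)$ observations.

Fix a grid value $\omega$. Put $b^*=(\omega\lambda,\theta)$, $\Lambda=\operatorname{diag}(1,\lambda,\ldots,\lambda)$ and $\|e\|_\Lambda=\|\Lambda^{1/2}e\|_2$. For $v=b_0x$ we have $U-v=\xi'\Lambda(b^*-b)$. By (B.6), (B.7) and the mean value theorem, on $|x|\le1$,
$$E(W_{S,v}\mid X)=w(X)\,\xi'\Lambda(b^*-b)+f(X),\qquad c\le w\le C,\quad |f|\le C\epsilon^{2m}\omega^k.$$
Therefore
$$E\Gamma(b)=\Sigma_b\Lambda(b^*-b)+f_b,$$
where $\Sigma_b=E[\omega^{-1}1\{|x|\le1\}w\,\xi\xi']$ and $f_b=E[\omega^{-1}1\{|x|\le1\}f\xi]$.

The density upper bound and (C3) give $\Sigma_b\preceq C\,\mathrm{Id}$ and $\|f_b\|_2\le C\epsilon^{2m}\omega^k$. For a lower bound on $\Sigma_b$, let $\mathcal G=\{|Z'(\theta-\vartheta)|\le4M_1\}$. Since $\|\theta-\vartheta\|_2\le2$, the fourth moment bound gives
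$$P(\mathcal G^c)\le1/16,\qquad E\{(Z'e)^21_{\mathcal G^c}\}\le\|e\|_2^2/(4M_1).$$
On $\mathcal G$, the conditional density of $x$ is at least $\omega/M$ on $[-1,1]$. Also $\int_{-1}^1(e_0x+Z'e)^2dx=\frac23e_0^2+2(Z'e)^2$. Hence $\Sigma_b\succeq c\,\mathrm{Id}$ uniformly on $\mathcal B$.

For small $\eta_0$, the symmetric matrix $\mathrm{Id}-\eta_0\Lambda^{1/2}\Sigma_b\Lambda^{1/2}$ thus has norm at most some $\varrho<1$. So $e=b+\eta_0E\Gamma(b)-b^*$ satisfies
$$\|e\|_\Lambda\le\varrho\|b-b^*\|_\Lambda+C\epsilon^{2m}\omega^k.$$

Each coordinate of $\Gamma(b)$ has absolute value and variance at most $C/\omega$. The current iterate is independent of its batch. We also have $\log n\le M\log p$ and $\log p/(n\omega)\le1$. For $C_1$ large, Bernstein's inequality and a union bound give
$$\eta_0\|\bar\Gamma_i(b)-E\Gamma(b)\|_\infty\le\tau_i$$
at every step and every grid bandwidth, with probability at least $1-1/n$.

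Work on this event. After soft thresholding, the error in coordinate $j$ is at most $|e_j|$ if $b_j^*=0$, and at most $|e_j|+2\tau_i$ otherwise. Projection onto the product set $\mathcal B$ does not increase the $\Lambda$-distance to $b^*$. Step $i$ therefore multiplies the error by at most $\varrho$ and adds at most $C\{\epsilon^{2m}\omega^k+i^2(\rho/\omega)^{1/2}\}$. Since $\sum_i\varrho^{i-1}i^2<\infty$, and $\varrho^{i_0}\le1/n$ for large $C_1$, there is a constant $C_2$ such that
$$\|\hat\theta_\omega-\theta\|_2\le C_2\{\epsilon^{2m}\omega^k+(\rho/\omega)^{1/2}\}.$$

Let $\omega^*$ be the largest grid value with $\epsilon^{2m}\omega^k\le(\rho/\omega)^{1/2}$. It exists for small $\rho$, and
$$\omega^*\ge\min\{\omega_0,\tfrac12(\rho/\epsilon^{4m})^{1/(2k+1)}\}.$$
By the triangle inequality, $\omega^*$ passes the selection test. The selected bandwidth is therefore at least $\omega^*$, and $\|\hat\theta-\theta\|_2\le6C_2(\rho/\omega^*)^{1/2}$. The square of this bound has the required order. The exceptional event contributes at most $4/n\le4\rho$ to the expected squared error.

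Finally, by (A.2), the density upper bound and (C3), the regret is at most $C\|\hat\theta-\theta\|_2^2$. Each of the $O(\log n)$ bandwidths requires one pass through the data, which gives the operation count. ∎
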